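# Multi-parametric quadratic programming: Branching and fathoming cannot match the connected graph unless NP = coNP

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explicit MPC; Multi-parametric programming; Branch-and-bound; Computational complexity

## Abstract

The $N$ optimal active sets of a strictly convex multi-parametric quadratic programming (mp-QP) problem form a connected graph, and can therefore be found with polynomial effort per set. We ask whether a tree search with a sufficiently good fathoming criterion could be equally efficient. The tree may branch on the activity of constraints and split the parameter space by arbitrary hyperplanes, in any order. The criterion may use any certificate of polynomial size that can be checked in polynomial time. Unless NP = coNP, for every such criterion and every $\delta\in(0,1)$ there are problems with $m$ constraints and $N\le 2^{m^\delta}$ on which every such tree has at least $2^{m^{1-\delta}}$ leaves. If NP = coNP, then $mN+1$ leaves suffice. For fathoming by linear or sum-of-squares relaxations of fixed degree no complexity assumption is needed: there are problems with $N$ polynomial in $m$ on which every such tree has $2^{\Omega(m)}$ leaves.

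## 1. Introduction

Explicit model predictive control (MPC) moves the optimization of a linear MPC controller offline. It does so by solving a mp-QP problem whose parameters are the states and set points (Bemporad, Morari, Dua, & Pistikopoulos, 2002). The solution is a list of optimal active sets, each with its critical region. As the list may be exponentially long, algorithms are best compared by their effort per entry.

Existing algorithms establish that their list is complete in one of two ways. *Tree searches* divide the problem until each part can be dismissed or solved. They include the recursive partitioning of the parameter space (Bemporad et al., 2002; Dua, Bozinis, & Pistikopoulos, 2002) and the combinatorial enumeration of active sets (Feller, Johansen, & Olaru, 2013; Gupta, Bhartiya, & Nataraj, 2011; Herceg, Jones, Kvasnica, & Morari, 2015). *Graph searches* move from known regions to their neighbors until no new neighbor appears (Arnström & Axehill, 2024; Columbano, Fukuda, & Jones, 2008; Tøndel, Johansen, & Bemporad, 2003). Oberdieck, Diangelakis, and Pistikopoulos (2017) use both ideas: they traverse a connected graph of active sets while retaining the fathoming criterion of Gupta et al. (2011).

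This raises the question of whether the graph is essential. The known fathoming criteria are weak, and a stronger one, combined with a good branching order and well-chosen cuts of the parameter space, might make a tree search just as efficient.

In this paper we answer the question for trees that branch on constraints and split the parameter space by hyperplanes. Some criterion with polynomial-size, polynomial-time checkable certificates admits trees of size polynomial in the input and output if and only if NP = coNP (Theorem 8). For the usual linear and semidefinite hierarchies at any fixed degree, we prove an exponential gap unconditionally (Theorem 9). Both lower bounds apply to the smallest tree, however it is found. They are worst-case statements about general mp-QP problems with large coefficients, and do not concern a fixed plant.

The closest earlier results each treat one aspect of the question. Fukuda, Liebling, and Margot (1997) showed that exact fathoming is NP-hard in the backtracking enumeration of vertices. This does not bound the size of a tree, which may avoid the hard subproblems or divide them further. Dey, Dubey, and Molinaro (2023) proved exponential bounds for general branch-and-bound trees in integer programming, with fathoming by the linear relaxation. Decision trees that find the largest of several numbers have exponential size (Grigoriev, Karpinski, & Yao, 1998). This settles trees that only split the parameter space, but the corresponding mp-QP problem is solved at once by branching on its constraints. We are not aware of a lower bound for mp-QP problems that permits both operations, or that holds for all efficient criteria.

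Our proofs borrow the hardness of finding a maximum, the extension of set functions due to Lovász (1983), and the adversary of Pudlák and Impagliazzo (2000), who moves to the smaller subtree. The aim of making a few observations uninformative comes from the private circuits of Ishai, Sahai, and Wagner (2003).

### 1.1. Nomenclature

For an index set $k$, $A_k$ consists of the corresponding rows of $A$. The interior and convex hull are denoted by $\operatorname{int}$ and $\operatorname{conv}$. The degree of a function on $\{0,1\}^\nu$ is that of its multilinear representation. A 3-CNF formula is a conjunction of clauses, each with at most three literals on distinct variables. The number of clauses violated by an assignment $\xi$ is denoted by $\operatorname{viol}(\xi)$.

## 2. Theoretical background

### 2.1. Multi-parametric quadratic programming

We consider the problem

$$
\min_x\ (Qx+H\theta+c)^Tx\quad\text{s.t.}\quad Ax\le b+F\theta,\qquad \theta\in\Theta, \tag{1}
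$$

with $m$ constraints, $Q$ symmetric positive definite and $\Theta\subset\mathbb R^q$ a full-dimensional polytope. The data are rational, with encoding length $L$. In terms of the slack $s=b+F\theta-Ax$, the Karush–Kuhn–Tucker (KKT) conditions are

$$
2Qx+H\theta+c+A^T\lambda=0,\qquad s\ge0,\quad\lambda\ge0,\qquad \lambda_js_j=0\ \ \forall j. \tag{2}
$$

**Definition 1** (*Optimal Active Sets*). Let the rows of $A_k$ be linearly independent. The critical region $CR(k)$ is the set of $\theta\in\Theta$ for which (2) has a solution with $s_j=0$ for $j\in k$ and $\lambda_j=0$ for $j\notin k$. The set $k$ is *optimal* if $CR(k)\neq\emptyset$, and $N$ denotes the number of optimal active sets. It is *regular* at $\theta$ if in addition $\lambda_j>0$ for $j\in k$ and $s_j>0$ for $j\notin k$.

For fixed $k$ the solution is affine in $\theta$, so regularity persists in a neighborhood. Note that $N$ also counts lower-dimensional regions.

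**Theorem 2** (*Connected Graph; Oberdieck et al., 2017, and in this generality Arnström & Axehill, 2024, Theorem 1*). *Join two optimal active sets if one arises from the other by adding, removing or exchanging one index. The resulting graph is connected.*

Hence, given one optimal active set, all others are found with $O(m^2N)$ linear programs.

### 2.2. The geometrical and combinatorial approaches as trees

**Definition 3** (*Search Tree*). A *node* is a triple $(P,I^+,I^-)$, where $P\subseteq\Theta$ is a full-dimensional polytope and $I^+,I^-$ are disjoint sets of constraints. An active set $k$ is *compatible* with the node if $I^+\subseteq k$ and $k\cap I^-=\emptyset$. A *search tree* is a finite binary tree of nodes with root $(\Theta,\emptyset,\emptyset)$. Each inner node is of one of two types:

- *Branching:* a constraint $j\notin I^+\cup I^-$ is added to $I^+$ in one child and to $I^-$ in the other.
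- *Splitting:* a hyperplane meeting $\operatorname{int}(P)$ divides $P$ into two closed parts, one for each child.

**Remark 4.** The recursive partitioning of Bemporad et al. (2002) is a tree of splittings. The enumeration of Gupta et al. (2011) is a tree of branchings, with at most $m$ inner nodes per candidate examined. Geometrical algorithms that step across facets are graph searches and are not covered by Definition 3.

### 2.3. Fathoming criteria

Our first notion of fathoming follows the definition of a proof system by Cook and Reckhow (1979).

**Definition 5** (*Fathoming Criterion*). A *fathoming criterion* is a polynomial-time algorithm that receives a problem (1), a node $(P,I^+,I^-)$, a list $\mathcal L$ of active sets and a certificate. Their total length is bounded by a fixed polynomial in $L$. The algorithm may accept only if $\mathcal L$ contains every compatible active set that is regular at some point of $\operatorname{int}(P)$.

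A leaf $(P,I^+,I^-)$ is *closed* by the criterion if the criterion accepts some node $(P',I^+,I^-)$ with $P'\supseteq P$, for some certificate and some list of optimal active sets.

An empty list corresponds to fathoming in the usual sense. The criterion may ignore degenerate active sets, and the certificate need not be easy to find. Allowing $P'\supseteq P$ lets it ignore inequalities of $P$, so neither the depth of the tree nor the encoding length of its hyperplanes is restricted.

Our second notion is concrete. To a node we attach the polynomial system in $(\theta,x,\lambda)$ consisting of (2), the inequalities of $P$, the equations $s_j=0$ for $j\in I^+$, and the equations $\lambda_j=0$ for $j\in I^-$.

**Definition 6** (*Fathoming at Degree $d$*). A solution of the *degree-$d$ relaxation* of a node is a linear functional $\mathcal E$ on the polynomials of degree at most $d$ such that

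$$
\mathcal E[1]=1,\qquad \mathcal E[\varphi g]=0,\qquad \mathcal E[\varphi^2g_1\cdots g_t]\ge0 .
$$

Here $\varphi$ is any polynomial, $g=0$ is any equation of the system, and $g_1\ge0,\dots,g_t\ge0$ are any $t\ge 0$ of its inequalities, subject to the degree bound. A leaf is *closed at degree $d$* if

- (a) the rows of $A_{I^+}$ are dependent, or
- (b) the relaxation has no solution, or one critical region contains $\mathcal E[\theta]$ for all its solutions.

Degree 1 already covers primal infeasibility, infeasibility of the linear part of (2), and containment of $P$ in a critical region. Higher degrees cover the hierarchies of Sherali and Adams (1990) and Lasserre (2001). We will use the following known limitation of these hierarchies.

**Theorem 7** (*Grigoriev, 2001; Schoenebeck, 2008*). *For every $t\ge3$ there are an unsatisfiable 3-CNF formula with $O(t)$ variables and clauses, and a linear functional $\mathbb E$ on the functions of its assignments of degree at most $t$, such that:*

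- $\mathbb E[1]=1$;
- $\mathbb E[\varphi^2]\ge0$ *whenever* $\deg\varphi\le t/2$;
- $\mathbb E[\varphi\cdot\operatorname{viol}]=0$ *whenever* $\deg\varphi\le t-3$.

## 3. The limits of branching and fathoming

In both lower bounds below, $Q=\frac12I$, the set $\Theta$ is a cube, the problem is feasible for every $\theta$, and $L$ is polynomial in $m$.

**Theorem 8** (*Arbitrary Criteria*).

*(i) Suppose that* NP ≠ coNP. *For every fathoming criterion and every $\delta\in(0,1)$ there are problems (1), with arbitrarily large $m$ and $N\le2^{m^\delta}$, on which every search tree with all leaves closed has at least $2^{m^{1-\delta}}$ leaves.*

*(ii) Suppose that* NP = coNP. *Then there is a fathoming criterion for which every problem (1) has a search tree with at most $mN+1$ leaves, all closed.*

**Theorem 9** (*Relaxations*). *There is a constant $\gamma$ such that, for all integers $d,p\ge1$, some problem (1) has*

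$$
p\le m\le\gamma dp,\qquad N\le(10p)^{\gamma d},
$$

*while every search tree with all leaves closed at degree $d$ has at least $2^p$ leaves.*

The proofs use a problem built from a formula $\Phi$. One constraint, the *gate*, can become active only if $\Phi$ is satisfiable. Otherwise there are few optimal active sets (Section 3.1). Every small tree has a leaf at which little has been learned (Section 3.2). At such a leaf, any satisfying assignment would produce a solution with active gate (Section 3.3). Closing the leaf therefore refutes $\Phi$.

### 3.1. The problem family

Let $\Phi$ be a 3-CNF formula with $\nu$ variables and $C\ge1$ clauses. Let $V=\{1,\dots,\nu+2\}$, whose elements we call *classes*, and define on $\{0,1\}^V$

$$
f(\xi)=\xi_{\nu+1}(1-\xi_{\nu+2})\bigl(1-\operatorname{viol}(\xi_1,\dots,\xi_\nu)\bigr).
$$

This is a signed sum of $C+1$ products of the form below, with $X$ and $Y$ disjoint and nonempty, $|X|\le4$ and $|X\cup Y|\le5$. By inclusion–exclusion,

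$$
\prod_{v\in X}\xi_v\prod_{v\in Y}(1-\xi_v)=\sum_{Z\subseteq X}(-1)^{|Z|+1}\max_{v\in Z\cup Y}\xi_v .
$$

Consequently

$$
f(\xi)=\sum_{i=1}^K\varepsilon_i\max_{v\in S_i}\xi_v,\qquad \varepsilon_i=\pm1,\qquad\sum_{i=1}^K\varepsilon_i=0, \tag{3}
$$

where $K\le16C+2$, and each $S_i$ is a nonempty set of at most five classes, at most three of which belong to $\{1,\dots,\nu\}$.

Given $p\ge1$, let $B$ be a set of *blocks* with $p+1$ blocks for each class, and let $v(l)$ be the class of block $l$. Define

$$
J=\{(i,l): v(l)\in S_i\},\qquad \rho=K|V|+3,\qquad \sigma=5|B|,
$$

$$
D=3\rho\,(4\sigma2^p)^p,\qquad R=2D|J| .
$$

Each block has two parameters. Thus $\theta=(\alpha_l,\beta_l)_{l\in B}$, and we take $\Theta=[-D,D]^{2|B|}$. The variables are $x=(u,y,z)\in\mathbb R^K\times\mathbb R\times\mathbb R^J$, and the problem is

$$
\begin{aligned}
\min\quad&\tfrac12\|x\|_2^2+5D\sum_iu_i+2Dy+\sum_{(i,l)\in J}(2D-\beta_l)z_{il}\\
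\text{s.t.}\quad&u_i-Rz_{il}\ge\alpha_l,\qquad z_{il}\ge0,\qquad (i,l)\in J,\\
&y\ge0,\qquad \sum_i\varepsilon_iu_i\le1+y+\sum_{(i,l)\in J}z_{il}.
\end{aligned}\tag{4}
$$

We call $u_i-Rz_{il}\ge\alpha_l$ a *comparison* of block $l$ and $z_{il}\ge0$ a *bound* of block $l$. The last constraint is the gate. There are $m=2|J|+2$ constraints, where $K(p+1)\le|J|\le5K(p+1)$. The problem is always feasible, and it can be written down in time polynomial in $p$ and the size of $\Phi$.

Let $\lambda_{il},\mu_{il},\mu_0,\kappa$ be the multipliers of the comparisons, the bounds, $y\ge0$ and the gate. Stationarity reads

$$
\begin{aligned}
\sum_l\lambda_{il}&=u_i+5D+\varepsilon_i\kappa,\\
\mu_0&=y+2D-\kappa,\\
\mu_{il}&=z_{il}+2D-\beta_l-\kappa+R\lambda_{il}.
\end{aligned}\tag{5}
$$

While the gate is inactive, $z=0$ and each $u_i$ is a maximum of parameters. When $y>0$, the multiplier of the gate cancels the price $2D$ of the variables $z_{il}$. A positive $\beta_l$ can then activate the comparisons of block $l$ wherever the maxima are attained, so that observing these comparisons reveals nothing about the maxima.

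**Lemma 10** (*Few Active Sets*). *Let $\Phi$ be unsatisfiable. Every optimal active set of (4) consists of $y\ge0$, all bounds, and one comparison $(i,l)$ for each $i$. On its critical region, this block $l$ maximizes $\alpha_l$ among the blocks with class in $S_i$. In particular, the gate belongs to no optimal active set, and $N\le(10p)^K$.*

**Proof.** Fix $\theta\in\Theta$. Let $w_v$ be the largest $\alpha_l$ in class $v$, and set $u_i=\max_{v\in S_i}w_v$, $y=0$ and $z=0$. Let $\xi^t$ be the indicator vector of $\{v:w_v>t\}$. By (3),

$$
\sum_i\varepsilon_iu_i=\int_{\min_vw_v}^{\infty}f(\xi^t)\,dt\le0,
$$

since $f\le0$ for an unsatisfiable formula. So the point is feasible and the gate is slack. Take $\kappa=0$ and, for each $i$, put the multiplier $u_i+5D>0$ on one tight comparison. Then (5) gives $\mu_0,\mu_{il}>0$, and the point is the unique optimizer.

Every multiplier vector at this point has $\kappa=0$. By (5) it is positive on $y\ge0$, on every bound, and on some comparison for each $i$. Two comparisons with the same $i$ are linearly dependent together with their bounds, so an optimal active set contains exactly one. There are at most $5(p+1)\le10p$ choices for each $i$. □

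### 3.2. Small trees have an evasive leaf

**Definition 11** (*States*). A *state* labels each block as *on*, *off* or *free*, with fewer than $p$ blocks not free. It also specifies an integer $h$ and an integer *center* $\theta^\circ\in\Theta$ such that

- $(\alpha^\circ_l,\beta^\circ_l)=(h,0)$ if $l$ is free;
- $\alpha^\circ_l\le h-3\rho$ and $\beta^\circ_l\ge3\rho$ if $l$ is on;
- $\alpha^\circ_l\le h-3\rho$ and $\beta^\circ_l\le-3\rho$ if $l$ is off.

Let $\operatorname{Box}(r)$ be the set of points $\theta^\circ+\omega$, where $\omega$ is supported on the free blocks and $\|\omega\|_\infty\le r$. A node *agrees* with the state if

- $I^+$ contains only the gate, comparisons of on blocks, and bounds of off blocks;
- $I^-$ contains only $y\ge0$, bounds of on blocks, and comparisons of off blocks.

A node $(P,I^+,I^-)$ is *evasive* if it agrees with a state for which $\operatorname{Box}(3\rho)\subseteq P$.

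**Lemma 12** (*Evasive Leaf*). *Every search tree for (4) with $T<2^p$ leaves has an evasive leaf.*

**Proof.** Given a state, let $E$ be the following set of directions. The direction $e_0$ increases $\alpha_l$ by one in every free block. For each free block $l$, the direction $e_l^\pm$ changes $(\alpha_l,\beta_l)$ by $(-1,\pm1)$. A vector $\omega$ supported on the free blocks, with entries $(\omega_l',\omega_l'')$ in $[-1,1]^2$, satisfies

$$
\omega=2e_0+\sum_{l\text{ free}}\Bigl(\frac{2-\omega_l'+\omega_l''}{2}\,e_l^++\frac{2-\omega_l'-\omega_l''}{2}\,e_l^-\Bigr).
$$

The coefficients are nonnegative and sum to at most $\sigma$. Taking $\omega=0$ shows that $0\in\operatorname{conv}E$. Hence, for all $r>0$ and all $\omega$ supported on the free blocks,

$$
\|\omega\|_\infty\le r/\sigma\quad\Longrightarrow\quad\omega\in r\operatorname{conv}E. \tag{6}
$$

We descend the tree in rounds $j=0,1,\dots$. Round $j$ starts at a node with at most $T/2^j$ leaves below it. The node agrees with a state in which at most $j$ blocks are not free, and

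$$
\operatorname{Box}(r)\subseteq P,\qquad r=D(4\sigma2^p)^{-j}.
$$

Round 0 starts at the root, with all blocks free, $h=0$ and $\theta^\circ=0$. Since $T<2^p$, every round has $j<p$, and so $r\ge12\rho\sigma2^p$.

Within a round, let $\eta=r/2^{p+2}$, which is an integer, and let $r_t=r-2t\eta$. Here $t$ counts the splittings passed in this round. As $t<2^p$, we have $r_t-\eta\ge r/2$. We maintain the invariant

$$
\theta^\circ+r_t\operatorname{conv}E\subseteq P, \tag{7}
$$

which holds for $t=0$.

A round ends with a *move* along some $e\in E$, which replaces the center by $\theta'=\theta^\circ+(r_t-\eta)e$. If $e=e_0$, then $h$ increases by $r_t-\eta$. If $e=e_l^+$ or $e=e_l^-$, then block $l$ becomes on or off, respectively. Since $r_t-\eta\ge3\rho$ and $h$ never decreases, the conditions on the center in Definition 11 are preserved. By (6) and (7),

$$
\theta'+\omega\in P\quad\text{for all }\omega\text{ supported on the free blocks with }\|\omega\|_\infty\le\eta/\sigma, \tag{8}
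$$

and $\eta/\sigma$ is the radius required for the next round.

At each inner node, designate as *light* a child with at most half of the leaves. There are four cases.

*The node is a leaf.* By (6) and (7), $P$ contains $\operatorname{Box}(r/(2\sigma))\supseteq\operatorname{Box}(3\rho)$. The leaf is evasive.

*The node branches on the gate, on $y\ge0$, or on a constraint of a block that is not free.* Go to the child that agrees with the state, and continue the round.

*The node branches on a constraint of a free block $l$.* The labels on and off prescribe opposite outcomes for this constraint. Move along the direction $e_l^\pm$ whose label agrees with the light child. By (8), the next round can start there.

*The node splits $P$.* Let the light child be given by $\psi\ge0$, where $\psi$ is affine with linear part $\bar\psi$. Choose $e\in E$ to maximize $\bar\psi(e)$.

If $\psi(\theta^\circ+r_{t+1}e)\le0$, then $\psi\le0$ on $\theta^\circ+r_{t+1}\operatorname{conv}E$. Go to the other child, where (7) holds with $t+1$, and continue the round.

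Otherwise move along $e$. For $\omega$ as in (8), applying (6) to $-\omega$ gives $\bar\psi(\omega)\ge-\eta\bar\psi(e)$. Therefore

$$
\psi(\theta'+\omega)=\psi(\theta^\circ+r_{t+1}e)+\eta\bar\psi(e)+\bar\psi(\omega)>0 .
$$

Together with (8), this allows the next round to start at the light child.

Each step descends the finite tree, so the first case is eventually reached. □

### 3.3. Solutions at an evasive node

Fix an evasive node and its state. Each class has at least two free blocks. Choose one of them, $l_v$, as the *carrier* of class $v$. Assignments $\xi\in\{0,1\}^\nu$ are extended by $\xi_{\nu+1}=1$ and $\xi_{\nu+2}=0$, so that $f(\xi)=1-\operatorname{viol}(\xi)$.

**Lemma 13** (*Opening the Gate*). *For every assignment $\xi$ there are a vector $\zeta(\xi)$ of parameters, variables and multipliers, and an active set $k(\xi)$, with the following properties.*

*(a) The parameter $\theta(\xi)$ lies in $P$ and is affine in $\xi$. It has $\alpha_{l_v}=h+\rho\xi_v+v$ for the carriers and $\alpha_l\le h$ for all other blocks.*

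*(b) The set $k(\xi)$ is compatible with the node, contains the gate, and has linearly independent rows.*

*(c) Equations (5) hold. The multipliers are positive on $k(\xi)$ and zero elsewhere. The slacks are zero on $k(\xi)$ and positive elsewhere, except that the slack of the gate is $\rho\operatorname{viol}(\xi)$.*

*(d) Every entry of $\zeta$ has degree at most six in $\xi$. Every slack and every multiplier is a sum of nonnegative functions, each depending on at most six entries of $\xi$.*

**Proof.** *Parameters.* Start from $\theta^\circ$. Set $\alpha_{l_v}=h+\rho\xi_v+v$ for the carriers and $\beta_l=-3\rho$ for all free blocks. The result lies in $\operatorname{Box}(3\rho)\subseteq P$, which proves (a).

*Variables.* Let $v_i$ be the unique maximizer of $\rho\xi_v+v$ over $S_i$. Since $\rho>|V|$, we have $\xi_{v_i}=\max_{v\in S_i}\xi_v$. Set

$$
u_i=h+\rho\xi_{v_i}+v_i,\qquad
z_{il}=\begin{cases}(u_i-\alpha_l)/R,&l\text{ on},\\0,&\text{otherwise},\end{cases}
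$$

$$
y=\rho-1+\sum_i\varepsilon_iv_i-\sum_{(i,l)\in J}z_{il}.
$$

As $u_i$ equals a parameter, $|u_i|\le D$. Hence $0<z_{il}\le1/|J|$ for on blocks. Each of $v_i$, $u_i$ and $z_{il}$ depends only on the at most three variable entries of $\xi$ in $S_i$.

Call a function of $\xi$ *simple* if it is a sum of nonnegative functions of at most three entries each. The identities

$$
y-1=\sum_i(|V|+\varepsilon_iv_i)+\sum_{(i,l)\in J}\Bigl(\frac1{|J|}-z_{il}\Bigr),
$$

$$
2\rho-y=4+\sum_i(|V|-\varepsilon_iv_i)+\sum_{(i,l)\in J}z_{il}
$$

show that $y-1$ and $2\rho-y$ are simple. In particular, $1\le y\le2\rho$.

*Active set.* Let $k(\xi)$ consist of the gate, the comparisons of on blocks, the bounds of all other blocks, and the comparison $(i,l_{v_i})$ for each $i$. It is compatible with the node, because the node agrees with the state.

Consider a vanishing linear combination of its rows. The column of $y$ shows that the gate has coefficient zero. The columns of $z_{il}$ for on blocks then eliminate their comparisons, and the columns of $u_i$ eliminate the remaining comparisons. Only bounds are left, and these are independent. This proves (b).

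*Slacks.* By construction, the comparisons and bounds in $k(\xi)$ are tight and the other bounds are not. Every other comparison $(i,l)$ has slack $u_i-\alpha_l>0$, by (a) and the choice of $v_i$. By (3), the slack of the gate is

$$
1+y+\sum_{(i,l)\in J}z_{il}-\sum_i\varepsilon_iu_i=\rho\bigl(1-f(\xi)\bigr)=\rho\operatorname{viol}(\xi).
$$

All slacks are simple.

*Multipliers.* Set the multipliers outside $k(\xi)$ to zero and determine the others from (5). First, $\kappa=2D+y$ is positive and simple. For an on block,

$$
R\lambda_{il}=(\beta_l-z_{il})+y,\qquad
R\Bigl(\frac1{|J|}-\lambda_{il}\Bigr)=(2D-\beta_l-2\rho)+(2\rho-y)+z_{il}.
$$

Since $3\rho\le\beta_l\le D$, both expressions are positive and simple.

Let $O_i$ be the set of on blocks with class in $S_i$. The multiplier of the comparison $(i,l_{v_i})$ is

$$
\begin{aligned}
\Lambda_i&=u_i+5D+\varepsilon_i(2D+y)-\sum_{l\in O_i}\lambda_{il}\\
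&=(u_i+D)+2D(1+\varepsilon_i)+(2\rho+\varepsilon_iy)+\sum_{l\in O_i}\Bigl(\frac1{|J|}-\lambda_{il}\Bigr)+\Bigl(2D-2\rho-\frac{|O_i|}{|J|}\Bigr).
\end{aligned}
$$

Each term is simple and the last is positive. As a function of $\xi$, the multiplier $\lambda_{il_v}$ is $\Lambda_i$ times the indicator of $v_i=v$. It is therefore a sum of nonnegative functions of at most six entries each.

Finally, a block that is not on has $\beta_l\le-3\rho$, so

$$
\mu_{il}=(-\beta_l-2\rho)+(2\rho-y)+R\lambda_{il}
$$

is positive and is again such a sum. This proves (c) and (d). □

### 3.4. Proofs of the main results

**Proof of Theorem 8.** *(i)* Fix the criterion and an integer $a>1/\delta$. For a formula $\Phi$ let $n_\Phi=\nu+C$, and consider problem (4) with $p=n_\Phi^a$. Then $K=O(n_\Phi)$ and $n_\Phi^a\le m=O(n_\Phi^{a+1})$. For all sufficiently large unsatisfiable formulas, Lemma 10 and the choice of $a$ give

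$$
\log_2N\le K\log_2(10p)\le m^\delta,\qquad p\ge m^{1-\delta}.
$$

It suffices to show that, for infinitely many unsatisfiable formulas, every tree with all leaves closed has at least $2^p$ leaves. Suppose that this holds for only finitely many. Consider the following nondeterministic procedure on input $\Phi$.

1. Construct problem (4).
2. Guess a state, a node $(P',I^+,I^-)$, a list $\mathcal L$ of active sets not containing the gate, and a certificate, within the length bound of the criterion.
3. Check that $P'\subseteq\Theta$ is full-dimensional, that $\operatorname{Box}(3\rho)\subseteq P'$, and that the node agrees with the state.
4. Accept if these checks succeed and the criterion accepts.

A state has polynomial encoding length, and the checks are linear programs or direct comparisons. So the procedure runs in polynomial time.

Let $\Phi$ be unsatisfiable and not among the finitely many exceptions. Then some tree with fewer than $2^p$ leaves has all leaves closed. By Lemma 12 one of these leaves is evasive, and it remains so when its polytope is enlarged. By Lemma 10, its list contains no set with the gate. Hence some guess is accepted.

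Now let $\xi$ satisfy $\Phi$, and consider a guess that passes Step 3. By Lemma 13, $k(\xi)$ is compatible with the node and regular at $\theta(\xi)\in P'$. It is therefore also regular at nearby points of $\operatorname{int}(P')$. Since it contains the gate, it is missing from $\mathcal L$, and the criterion must reject.

After the finitely many exceptions are added, the procedure accepts exactly the unsatisfiable 3-CNF formulas. This implies NP = coNP, a contradiction.

*(ii)* Deciding whether a list misses a compatible active set that is regular somewhere in $\operatorname{int}(P)$ is in NP: guess the set and solve a linear program. If NP = coNP, the complementary statement has polynomial-size certificates, and their verifier is a fathoming criterion.

Branch on the constraints $1,\dots,m$ in order. Close a node with the empty list as soon as no optimal active set is compatible with it. Close each remaining node at depth $m$ with the list $\{I^+\}$. There are at most $N$ inner nodes at each of the depths $0,\dots,m-1$, and hence at most $mN+1$ leaves. □

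**Proof of Theorem 9.** Take $\Phi$ and $\mathbb E$ from Theorem 7 with $t=12d$, and consider problem (4). As $K=O(d)$, the bounds on $m$ and $N$ follow from Section 3.1. By Lemma 12, a tree with fewer than $2^p$ leaves has an evasive leaf. We show that this leaf is not closed at degree $d$.

By Lemma 13(b), the rows of $A_{I^+}$ are independent, so rule (a) of Definition 6 does not apply. For rule (b), choose carriers and define

$$
\mathcal E[\varphi]=\mathbb E\bigl[\varphi(\zeta(\xi))\bigr].
$$

By Lemma 13(d), this is well defined for $\deg\varphi\le d$. Clearly $\mathcal E[1]=1$.

After substituting $\zeta(\xi)$, every equation of the node vanishes identically, except the complementarity condition of the gate and, if imposed, its tightness. These two become multiples of $\operatorname{viol}(\xi)$. Multiplied by an admissible $\varphi$, they give $\operatorname{viol}(\xi)$ times a function of degree at most $6d$, which $\mathbb E$ annihilates.

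Every inequality of the node becomes a sum of nonnegative functions of at most six entries of $\xi$. For slacks and multipliers this is Lemma 13(d). An inequality of $P$ becomes an affine function that is nonnegative on $\{0,1\}^\nu$, and such a function is a sum of nonnegative functions of one entry.

A nonnegative function of six entries is the square of a function of degree at most six. Hence any admissible product of a square and inequalities becomes a sum of squares of functions of degree at most $6d$, on which $\mathbb E$ is nonnegative. Thus $\mathcal E$ solves the degree-$d$ relaxation.

Since $\mathbb E[\xi_v]=\mathbb E[\xi_v^2]\ge0$, Lemma 13(a) gives $\mathcal E[\alpha_l]\ge h+1$ for the carriers and $\mathcal E[\alpha_l]\le h$ for all other blocks. By Lemma 10, any critical region containing $\mathcal E[\theta]$ therefore belongs to an active set whose comparisons all come from carriers.

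Every class has two free blocks, so we can repeat the construction with a disjoint choice of carriers. The two resulting points $\mathcal E[\theta]$ lie in no common critical region, and rule (b) does not apply either. □

## 4. Conclusion

By Theorem 2, the completeness of an explicit solution can be certified by inspecting the neighbors of each of its $N$ active sets. Unless NP = coNP, this global certificate cannot in general be replaced by polynomially many separate polynomial-size certificates, arranged in a tree of branchings and parameter splits. For relaxations of fixed degree the same holds unconditionally. In the worst case, therefore, improving the fathoming criterion within this model cannot recover the efficiency of the connected-graph approach.

Several questions remain open. Our trees do not split on inequalities involving $x$ or $\lambda$, and a leaf cannot draw on more than polynomially many results obtained elsewhere in the tree. The problems (4) also have coefficients of exponential magnitude. We do not know whether the same separation occurs for well-scaled problems, or for a fixed plant with increasing horizon.
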